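# Economic Dispatch of a Micro Gas Turbine with Budgeted Demand Uncertainty in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the robust economic dispatch of a micro gas turbine with a finite state space and convex utility tariffs. For a mixed $\ell^1/\ell^\infty$ uncertainty set, Sharf, Romm, Palman, Zelazo and Cukurel gave an exact algorithm that is quadratic in the horizon $T$. We give an exact algorithm with running time $O(m\kappa^{1.994}\log m)$, where $m$ is the size of the time-expanded graph and $\kappa$ is its width. This is $O(T\log T)$ for every fixed turbine, and it is truly subquadratic in $m$ whenever $T\ge\kappa$. The mixed set is the case $\mu=1$ of a family of sets with an uncertainty budget $\mu$. We compute the optimal costs for all integer budgets together in time $O(m\kappa^3\log m)$, and prove that the order $T\log T$ is optimal for algebraic computation trees. For non-integer budgets we give an exact algorithm taking $O(T^2\log T)$ time for a fixed turbine. Under the Orthogonal Vectors hypothesis, the exponent $2$ is then optimal, even for a turbine with two states.

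## 1. Introduction

A consumer who owns a combined heat and power unit must decide how much to generate and how much to buy from a utility. This is the economic dispatch (ED) problem. For a micro gas turbine (MGT) with a realistic performance model, it was solved in [1] for known demand and in [2] for uncertain demand. In this paper, we determine how the complexity of the uncertain problem grows with the horizon.

### 1.1. Micro Gas Turbines

Start-up sequences, cool-down periods and forbidden shaft speeds make the operating region of an MGT non-convex. The models of [1, 2] therefore use a finite set of states with prescribed transitions. As the engine reacts within seconds, horizons are long: one day has $5760$ steps in [2].

### 1.2. Shortest-Path Algorithms and Uncertain Demand

With known demand, ED is a shortest-path problem on a time-expanded graph $\mathcal G=(\mathcal V,\mathcal E)$, solvable in $O(|\mathcal E|)$ time [1]. The main result of [2], Theorem 2 there, treats an uncertainty set that combines a persistent bias with a short spike. It finds an optimal schedule in $O(|\mathcal E|^2)$ time by solving one shortest-path problem per spike cost. The faster variants in [2] are either approximate or need the spike costs to take few values. That paper also considers confidence intervals with a bound on the total deviation, but sets this model aside because it has exponentially many extreme scenarios.

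### 1.3. Contributions

We treat both models as members of one family $\mathcal W_\mu$. For bounded transition times, the size $m$ is of order $|\mathcal E|$, and the width $\kappa$ is of the order of the number of turbine states. All algorithms in the table are exact and deterministic.

| Budget | Previous bound | This paper | Lower bound, two states |
|---|---|---|---|
| $\mu=1$ (mixed set) | $O(m^2)$ [2] | $O(m\kappa^{1.994}\log m)$ | $\Omega(T\log T)$ |
| integer $\mu$ | $O(m^2)$, via [3] | $O(m\kappa^2\min\{\mu,\kappa\}\log m)$ | $\Omega(T\log T)$ if $\mu\le T$ |
| non-integer $\mu>1$ | not solved in [2] | $O(m^2\kappa^{1.994}\log m)$ | $T^{2-o(1)}$, conditional |

The exponent $1.994$ uses a recent all-pairs shortest-path algorithm. With elementary subroutines it is $2$.

Section 2 describes the model and reviews earlier work. Section 3 develops the algorithms, and Section 4 proves the lower bounds.

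**Preliminaries.** We write $z^+=\max\{z,0\}$. Arithmetic operations, comparisons and tariff evaluations have unit cost. A breakpoint of a continuous piecewise linear function is a point where its slope changes. Such functions are stored as sorted lists of pieces, so the sum or minimum of two of them takes time linear in their number of pieces.

## 2. Turbine Models, ED, and Robust Optimization

### 2.1. Economic Dispatch and the Shortest-Path Problem

We use the model of [2]. The turbine has a finite state set $\mathcal X$ and finite nonempty control sets $\mathcal U(x)$. Control $u$ in state $x$ leads to state $f(x,u)$ after $c(x,u)\ge1$ steps. It costs $C_{\rm MGT}(x,u)$, and yields power $P_{\rm MGT}(x,u)$ and heat $H_{\rm MGT}(x,u)$ in each of these steps.

The graph $\mathcal G$ has vertices $(t,x)$ for $0\le t\le T$, and an edge $(t,x)\to(t+c(x,u),f(x,u))$ for each transition within the horizon. Free edges join a source $s$ to all $(0,x)$, and all $(T,x)$ to a terminal $q$. A *schedule* is an $s$–$q$ path, and we assume that one exists.

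The demand $\xi\in\mathbb R^{2T}$ has a power coordinate and a heat coordinate for each step. An edge $e$ from time $t$ to time $t'$ covers the set $\mathcal I(e)$ of coordinates of steps $t+1,\dots,t'$. Along any schedule, these sets partition the $2T$ coordinates. If $g_{e,i}$ is the output of $e$ in coordinate $i$ and $C_i$ is the utility tariff, the cost of $e$ is
$$w_e(\xi)=C_{\rm MGT}(e)+\sum_{i\in\mathcal I(e)}C_i(\xi_i-g_{e,i}).$$

**Assumption 1.** Each $C_i:\mathbb R\to\mathbb R$ is convex and non-decreasing.

Both properties are also assumed in [2, Theorem 2]. Tariffs that forbid selling by taking the value $+\infty$ can be admitted, by first deleting the edges whose cost is infinite for some possible demand.

Let $\kappa_y$ be the longest duration of a transition into $y$, or $1$ if there is none. Define
$$m=T\sum_{x,u}c(x,u),\qquad \kappa=\sum_{y\in\mathcal X}\kappa_y .$$
Then $T\kappa\le m$. If all durations are at most $\bar c$ and $T\ge2\bar c$, then $\kappa\le\bar c|\mathcal X|$ and $m\le2\bar c|\mathcal E|$.

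It is convenient to make $\mathcal G$ layered. Take layers $\mathcal V_t=\{(t,y,r):0\le r<\kappa_y\}$, together with $\mathcal V_{-1}=\{s\}$ and $\mathcal V_{T+1}=\{q\}$, and identify $(t,x)$ with $(t,x,0)$. Redirect each edge $(t,x)\to(t+c,y)$ to $(t+1,y,c-1)$, keeping $w_e$ and $\mathcal I(e)$. Add free edges $(t,y,r)\to(t+1,y,r-1)$ for $r\ge1$, covering no coordinates. This preserves schedules and their costs. From now on, $\mathcal G$ has $O(m)$ vertices and edges, its layers have at most $\kappa$ vertices, edges join consecutive layers, and $\sum_e|\mathcal I(e)|\le2m$.

### 2.2. Uncertainty Sets

Given a forecast $\xi^0$, vectors $\Delta,d\ge0$ and a budget $1\le\mu\le2T$, let
$$\mathcal W_\mu=\Big\{\xi:\ \xi_i=\xi_i^0+\eta_i+d_iz_i,\ \ |\eta_i|\le\Delta_i,\ \ |z_i|\le1,\ \ \sum_i|z_i|\le\mu\Big\}.$$
The mixed set of [2] is $\mathcal W_1$, with $d_i=\mu_1/\delta_i$ in the notation used there. The set put aside in [2] is $\mathcal W_\mu$ with $\Delta=0$. Budgets below $1$ reduce to $\mu=1$ by rescaling $d$. The robust ED problem is
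$$\mathrm{OPT}_\mu=\min_\pi R_\mu(\pi),\qquad R_\mu(\pi)=\max_{\xi\in\mathcal W_\mu}\sum_{e\in\pi}w_e(\xi), \tag{RSPP}$$
where $\pi$ ranges over schedules.

### 2.3. Robust Shortest-Path Problems

Bertsimas and Sim [3] reduce budgeted problems with linear costs to one nominal problem per threshold. The number of thresholds was reduced in [4, 5], but remains linear in general. Hansknecht, Richter and Stiller [6] accelerate the method on large networks by pruning thresholds. Nonlinear costs with integer budgets are studied in [7]. The nominal problems do not depend on the budget, a fact used in [8] to compute entire budget-response curves.

Dynamic graph algorithms are closest in technique. For $\mu=1$, raising the threshold only inserts edges. Hence $O(T\log T)$ for a fixed turbine and $\mu=1$ can also be deduced from the constant-treewidth data structure of Chatterjee et al. [9]. For this case, our contribution is the subquadratic dependence on the width and the lower bound. The same deduction does not handle general budgets, since moving the threshold then changes up to order $m$ weights at once.

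Our first algorithm follows the offline scheme of Eppstein [10], see also [11], which halves a sequence of updates and shrinks the graph to the part they affect. It can use the truly subcubic all-pairs shortest-path algorithms that originate with Alman and Vassilevska Williams [12]. We need the following version.

**Fact 1** ([13, Theorem 1.1]). All distances in an $n$-vertex directed graph with real weights and no negative cycle can be computed deterministically in time $O(n^{2.994})$.

## 3. Robust Economic Dispatch with Budgeted Demands

### 3.1. Worst-Case Profiles and Thresholds

Put $\bar\xi=\xi^0+\Delta$ and $b_e=w_e(\bar\xi)$. For $i\in\mathcal I(e)$, define
$$\gamma_{e,i}(z)=C_i(\bar\xi_i+d_iz-g_{e,i})-C_i(\bar\xi_i-g_{e,i}),\qquad a_{e,i}=\gamma_{e,i}(1).$$
We call $a_{e,i}$ a *surcharge*. For a given schedule $\pi$, we drop the subscript of the unique edge covering $i$, and write $b(\pi)=\sum_{e\in\pi}b_e$.

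**Lemma 1.** Let $\mu=\Gamma+\varphi$, with $\Gamma$ an integer and $0\le\varphi<1$. Then
$$R_\mu(\pi)=b(\pi)+\begin{cases}\max_{|S|=\Gamma}\sum_{i\in S}a_i,&\varphi=0,\\[2pt] \max_{|S|=\Gamma,\ j\notin S}\big(\sum_{i\in S}a_i+\gamma_j(\varphi)\big),&\varphi>0.\end{cases} \tag{1}$$

*Proof.* By monotonicity, we may take $\eta=\Delta$, $z\in[0,1]^{2T}$ and $\sum_iz_i=\mu$. The cost $b(\pi)+\sum_i\gamma_i(z_i)$ is convex, so it is maximized at a vertex of this polytope. A vertex has $\Gamma$ entries equal to $1$, one more equal to $\varphi$ if $\varphi>0$, and zeros elsewhere. ∎

We next recall the threshold argument of [3]. For any list of at least $\Gamma$ reals $a_i$ and any $\theta$,
$$\max_{|S|=\Gamma}\sum_{i\in S}a_i\le\Gamma\theta+\sum_i(a_i-\theta)^+, \tag{2}$$
because $a_i\le\theta+(a_i-\theta)^+$. Equality holds if at least $\Gamma$ entries are $\ge\theta$ and at most $\Gamma$ are $>\theta$.

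Let $\Theta=\{\theta_1<\dots<\theta_L\}$ be the set of all surcharges, so that $L\le2m$. Define
$$\ell_e(\theta)=b_e+\sum_{i\in\mathcal I(e)}(a_{e,i}-\theta)^+,\qquad \ell_\pi=\sum_{e\in\pi}\ell_e,\qquad F=\min_{\pi\text{ schedule}}\ell_\pi .$$
For an integer budget $\Gamma$, (1) and (2) give
$$\mathrm{OPT}_\Gamma=\min_{1\le j\le L}\big(\Gamma\theta_j+F(\theta_j)\big). \tag{3}$$
If $j$ attains this minimum, every shortest path for the weights $\ell_e(\theta_j)$ is an optimal schedule. It thus suffices to find $j$. For this, Sections 3.2 and 3.3 treat $b_e$ and $a_{e,i}$ as arbitrary real numbers.

### 3.2. Mixed Uncertainty and Small Budgets

We bisect the list of thresholds. On a short sublist most edge weights are affine, and we compress those edges into a smaller graph.

**Settled edges.** Let $J=\{p,\dots,r\}$ be an interval of indices. An edge is *active* for $J$ if it has a surcharge in $(\theta_p,\theta_r]$, and *settled* otherwise. Let $n_e(\theta)$ count the surcharges of $e$ that exceed $\theta$. If $e$ is settled, there is a pair $(\beta,n)$ with
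$$n_e(\theta_j)=n,\qquad \ell_e(\theta_j)=\beta-n\theta_j\qquad\text{for all }j\in J.$$
We call this pair the *line* of $e$. The edge stays settled, with the same line, on every subinterval of $J$. If $|J|=1$, all edges are settled.

**Labels.** A *label* is a set of lines with $0\le n<\Gamma$, each of which is the unique minimum of the set on some open interval. It has at most $\Gamma$ lines. We use two operations:

- $\Lambda\oplus\Lambda'$ is the set of lines forming the lower envelope of $\Lambda\cup\Lambda'$.
- $\Lambda\otimes\Lambda'$ is the set of lines forming the lower envelope of all pairwise sums, after which those with $n\ge\Gamma$ are discarded.

Both take $O(\Gamma)$ time, as they require one minimum or one sum of two envelopes.

We maintain a graph on a subset of the vertices of $\mathcal G$. Its arcs go forward in time and carry labels $\Lambda(x,y)$, and an empty label means that there is no arc. To *insert* a settled edge $x\to y$ is to add its line to $\Lambda(x,y)$ using $\oplus$, or to do nothing if $n\ge\Gamma$. To *eliminate* a vertex $v$ is to set
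$$\Lambda(x,y)\leftarrow\Lambda(x,y)\oplus\big(\Lambda(x,v)\otimes\Lambda(v,y)\big)$$
for all arcs $x\to v\to y$, and then delete $v$.

**Skeletons.** Eliminating every vertex that is not on an active edge could create too many arcs, so we retain some full layers. A *skeleton* $(K,Z)$ consists of a set $K$ of layer indices containing $-1$ and $T+1$, and a vertex set $Z$ with at most $\kappa$ vertices strictly between any two consecutive layers of $K$. A labelled graph *lives on* $(K,Z)$ if its vertex set is $U=Z\cup\bigcup_{t\in K}\mathcal V_t$ and no arc jumps over a layer of $K$.

**Lemma 2.** Suppose a labelled graph lives on $(K,Z)$. Let $Z'\subseteq U$ and $\nu=\min\{6\kappa,|U|\}$. By eliminating vertices, we can obtain a graph living on a skeleton $(K',Z')$, with vertex set $U'$, such that
$$|K'|\le2+2|Z'|/\kappa,\qquad |U'|\le3|Z'|+2. \tag{4}$$
This takes time $O(\Gamma|K|\nu^3)$. For $\Gamma=1$, it can be done in time $O(|K|\nu^{2.994})$.

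*Proof.* Write $K=\{t_0<\dots<t_h\}$ and choose $K'$ greedily. Start at $t'_0=-1$. Let $t'_{j+1}$ be the last element of $K$ such that at most $\kappa$ vertices of $Z'$ lie strictly between layers $t'_j$ and $t'_{j+1}$. The successor of $t'_j$ in $K$ qualifies, so the process reaches $T+1$. By maximality, more than $\kappa$ vertices of $Z'$ lie strictly between $t'_j$ and $t'_{j+2}$. Summing over even $j$ gives the first bound in (4). The second follows from $|U'|\le|Z'|+2+\kappa(|K'|-2)$.

Eliminate $U\setminus U'$ in rounds $j=1,\dots,h$, where round $j$ treats layers $t_{j-1}+1,\dots,t_j$. If no arc jumps over a given layer, eliminating a vertex outside that layer cannot create such an arc. Hence the final graph lives on $(K',Z')$.

Let $\tau$ be the last element of $K'$ with $\tau\le t_{j-1}$, and put $t_{h+1}=t_h$. By the same observation, round $j$ involves only layers $\tau,\dots,t_{j+1}$. The surviving vertices there are:

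- at most $\kappa$ in layer $\tau$;
- at most $\kappa$ in layers $\tau+1,\dots,t_{j-1}$, as these belong to $Z'$;
- at most $4\kappa$ in layers $t_{j-1}+1,\dots,t_{j+1}$.

So a round acts on at most $\nu$ vertices and takes $O(\Gamma\nu^3)$ time.

If $\Gamma=1$, a nonempty label is a number, and $\oplus,\otimes$ are minimum and addition. A round then computes shortest paths whose inner vertices are among those being eliminated. Split each other vertex involved into a copy with only its outgoing arcs and a copy with only its incoming arcs. One application of Fact 1 to this acyclic graph, which has at most $2\nu$ vertices, performs the round. ∎

**Algorithm 1: Dispatch by bisection of the thresholds**

*Input:* the graph $\mathcal G$, the numbers $b_e,a_{e,i}$, and an integer budget $\Gamma$.
*Output:* an optimal schedule.

1. Sort $\Theta$. Call $\mathrm{Visit}(\{1,\dots,L\})$ on the graph with no arcs whose skeleton consists of all layers and $Z=\emptyset$.
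2. $\mathrm{Visit}(J)$ acts on a copy of its caller's graph:
   - Insert all edges that are settled for $J$ and not yet inserted.
   - Apply Lemma 2, with $Z'$ the set of endpoints of the edges active for $J$.
   - If $J=\{j\}$, record $\Phi_j=\min_{(\beta,n)\in\Lambda(s,q)}(\beta-n\theta_j)$, where $\min\emptyset=\infty$. Otherwise visit both halves of $J$.
3. Choose $j$ minimizing $\Gamma\theta_j+\Phi_j$. Return a shortest path for the weights $\ell_e(\theta_j)$.

The endpoints of an edge survive until it is inserted, and an inserted edge jumps over no layer. The algorithm is therefore well defined.

**Theorem 1.** Algorithm 1 solves (RSPP) for an integer budget $\Gamma$ in time $O(\Gamma m\kappa^2\log 2L)$. For the mixed uncertainty set $\mathcal W_1$, it can be implemented in time $O(m\kappa^{1.994}\log 2L)$.

*Proof.* By induction, every line in $\Lambda(x,y)$ is the sum of the lines along an $x$–$y$ path of settled edges. Thus $\Phi_j\ge F(\theta_j)$ for all $j$. For correctness, it suffices to prove equality at one minimizer of (3).

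Take an optimal schedule, and let $\theta^*=\theta_{j^*}$ be its $\Gamma$-th largest surcharge. By (2) and (3), $j^*$ minimizes (3) and this schedule is a shortest path at $\theta^*$. Fewer than $\Gamma$ of its surcharges exceed $\theta^*$.

Define the *key* of a path as $\sum_e(\ell_e(\theta^*),n_e(\theta^*))$, and the key of a line as $(\beta-n\theta^*,n)$. Order keys lexicographically, and let $\pi^*$ be a schedule of least key. Each subpath of $\pi^*$ has least key among the paths with its endpoints, and its second component is below $\Gamma$.

Follow the calls whose intervals contain $j^*$. In these calls, a settled path and its line have the same key. In any finite set of lines, the line of least key is the unique minimum just to the left of $\theta^*$. Consequently, neither $\oplus$ nor $\otimes$ can discard the line of a subpath of $\pi^*$ when forming the label between its endpoints.

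We claim the following invariant. If $x,y$ are consecutive surviving vertices of $\pi^*$, then either the subpath between them is a single edge not yet inserted, or its line belongs to $\Lambda(x,y)$. This holds initially. By the previous paragraph, it is preserved by insertions and by eliminations of vertices outside $\pi^*$. If a vertex $v$ of $\pi^*$ is eliminated, all edges of $\mathcal G$ at $v$ have been inserted. The lines of the two subpaths adjacent to $v$ are therefore present, and their sum enters the new label. This proves the claim.

At the leaf $\{j^*\}$, all edges have been inserted and only $s,q$ survive, by (4). Hence $\Phi_{j^*}=F(\theta^*)$.

For the running time, let $k_J$ count the pairs $(e,i)$ with $\theta_p<a_{e,i}\le\theta_r$. With each active edge, store its surcharges in this range, as well as the number and sum of those above it. The newly settled edges of either half of $J$, and their lines, are then found in $O(k_J+1)$ time. By (4), the graph passed to either half satisfies
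$$|K|\le2+4k_J/\kappa,\qquad \nu\le\min\{6\kappa,\ 6k_J+2\}.$$
Considering $k_J\ge\kappa$ and $k_J<\kappa$ separately gives
$$|K|\nu^\sigma=O\big((k_J+1)\kappa^{\sigma-1}\big),\qquad \sigma\in\{3,\ 2.994\}.$$
The ranges $(\theta_p,\theta_r]$ on one level of the recursion are disjoint, so $\sum_J(k_J+1)=O(m)$ on each of the $O(\log2L)$ levels. Copying and inserting fit within the same bounds. The first call costs $O(\Gamma(m+T\kappa^\sigma))=O(\Gamma m\kappa^{\sigma-1})$. Sorting $\Theta$ with a balanced search tree costs $O(m\log2L)$, and Step 3 costs $O(m)$. ∎

**Corollary 1.** The mixed uncertainty problem can be solved exactly in time $O(T\log T)$ for each fixed turbine, and in time $O(m^{1.997}\log m)$ over all instances with $T\ge\kappa$. If $A$ is the largest surcharge, a schedule within $\epsilon$ of the optimum can be found in time $O(m\kappa^{1.994}\log(2+A/\epsilon))$.

*Proof.* For a fixed turbine, $m=O(T)$ and $\kappa=O(1)$. If $T\ge\kappa$, then $\kappa^2\le m$. Finally, rounding all surcharges up to multiples of $\epsilon$ raises each cost $R_1(\pi)$ by at most $\epsilon$, and leaves $L\le2+A/\epsilon$. ∎

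The additive approximation in [2, Theorem 3] has no factor depending on $\kappa$, but its running time is linear in $1/\epsilon$.

### 3.3. All Integer Budgets

Theorem 1 is again quadratic in the horizon when $\Gamma$ is proportional to $T$. To remove the dependence on $\Gamma$, we compute the whole function $F$. Counting breakpoints through integer slopes is standard for parametric shortest paths with affine weights [14]. Here $F$ need not be convex or concave, so a slope can recur. Subtracting one common function removes this difficulty.

**Lemma 3.** Let $\Pi$ be a nonempty family of paths using only edges from a set $\mathcal E'$, and let $N=\sum_{e\in\mathcal E'}|\mathcal I(e)|$. Then $\min_{\pi\in\Pi}\ell_\pi$ has at most $2N$ breakpoints.

*Proof.* Let $\Psi(\theta)=\sum_{e\in\mathcal E'}\sum_{i\in\mathcal I(e)}(a_{e,i}-\theta)^+$. For each $\pi\in\Pi$, the function
$$\ell_\pi(\theta)-\Psi(\theta)=b(\pi)-\sum_{e\in\mathcal E'\setminus\pi}\ \sum_{i\in\mathcal I(e)}(a_{e,i}-\theta)^+$$
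is concave and piecewise linear, with slopes in $\{0,\dots,N\}$. The minimum of these functions has the same properties, so it has at most $N$ breakpoints. Adding back $\Psi$ creates at most $N$ more. ∎

**Theorem 2.** The values $\mathrm{OPT}_1,\dots,\mathrm{OPT}_{2T}$ can all be computed in total time $O(m\kappa^3\log m)$. An optimal schedule for any one of these budgets is then available in time $O(m)$.

*Proof.* For $x\in\mathcal V_t$ and $y\in\mathcal V_{t'}$ with $t<t'$, let $F_{x,y}$ be the minimum of $\ell_\pi$ over all $x$–$y$ paths, or $\infty$ if there is none. We compute these functions by recursively bisecting the range of layers $[-1,T+1]$.

For consecutive layers, we sort the surcharges of each edge and take minima over parallel edges by balanced merging. By Lemma 3, this costs $O(m\log m+T\kappa^2)$ in total. For a longer range $[t,t']$ with middle layer $t''$, we use
$$F_{x,y}=\min_{v\in\mathcal V_{t''}}(F_{x,v}+F_{v,y}). \tag{5}$$
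Let $N$ be the number of surcharges on edges in this range. Evaluate (5) one vertex $v$ at a time. Each finite term and each partial minimum is a minimum over a family of paths in the range, and so has at most $2N$ breakpoints. All pairs $x,y$ thus take $O(\kappa^3(N+1))$ time. The ranges on one level share no edges, so each of the $O(\log m)$ levels costs $O(m\kappa^3)$.

This yields $F=F_{s,q}$, which we evaluate on the sorted set $\Theta$. The lower envelope of the $L$ lines $\Gamma\mapsto\Gamma\theta_j+F(\theta_j)$ then gives a minimizer of (3) for every integer $\Gamma$, in $O(m)$ further time. Each schedule needs one shortest-path computation. ∎

Choosing the faster of Theorems 1 and 2 gives the bound $O(m\kappa^2\min\{\Gamma,\kappa\}\log m)$.

### 3.4. Non-Integer Budgets

For $\varphi>0$, the number $\gamma_j(\varphi)$ in (1) is not determined by $a_j$, and (3) no longer applies. We use one threshold for the full deviations and treat the partial deviation as a spike.

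**Theorem 3.** For every non-integer $\mu\in(1,2T)$, (RSPP) can be solved in time $O(m^2\kappa^{1.994}\log m)$.

*Proof.* Fix a schedule $\pi$. For each $j$, apply (2) to the list $(a_i)_{i\ne j}$. By (1), every $\theta$ satisfies
$$R_\mu(\pi)\le\Gamma\theta+\ell_\pi(\theta)+\max_j\big(\gamma_j(\varphi)-(a_j-\theta)^+\big). \tag{6}$$
Now let $\theta$ be the $(\Gamma+1)$-th largest surcharge of $\pi$. After any one entry is removed, at least $\Gamma$ entries are $\ge\theta$ and at most $\Gamma$ are $>\theta$. So (2) is an equality for every $j$, and hence so is (6).

It follows that we may minimize the right side of (6) over $\pi$ and $\theta\in\Theta$. For fixed $\theta$, this is a problem with budget $1$, base costs $\ell_e(\theta)$ and surcharges $\gamma_{e,i}(\varphi)-(a_{e,i}-\theta)^+$. Apply Theorem 1 to each of these $L\le2m$ problems. ∎

**Remark 1.** For affine tariffs, $\gamma_j(\varphi)=\varphi a_j$. The maximum in (6) is then at most $\varphi\theta$, with equality if $\theta$ is a surcharge of $\pi$. In that case (3) holds for real budgets, and the algorithm of Theorem 2 applies to them as well. The difficulty of non-integer budgets comes from the curvature of the tariffs.

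## 4. Lower Bounds for Two-State Turbines

In this section the turbine is fixed and all transitions take one step. Tariffs are piecewise linear, with a bounded number of pieces.

### 4.1. Integer Budgets

We use Ben-Or's theorem [15]: an algebraic computation tree deciding membership in a subset of $\mathbb R^T$ with $N$ connected components has depth at least $c_1\log N-c_2T$, for absolute constants $c_1,c_2>0$.

**Theorem 4.** There is a two-state turbine for which, for every integer $1\le\Gamma\le T$, any algebraic computation tree solving (RSPP) has depth $\Omega(T\log T)$. In particular, this holds for the mixed uncertainty set.

*Proof.* The states are $0$ and $1$. In either state, control $h\in\{0,1\}$ leads to state $h$, costs $h$, and produces $h$ units of heat and no power. Take $\xi^0=\Delta=0$ and $d_i=1$ for all $i$.

Given $y\in\mathbb R^T$, first check in $O(T)$ operations that $y\in[0,T]^T$ and $\sum_ty_t=T(T+1)/2$. Let the heat tariff at step $t$ be $y_tz^+$. Let the power tariff be $Tz^+$ in the first $\Gamma-1$ steps and zero afterwards. By (1), the controls $(h_t)$ have worst-case cost
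$$(\Gamma-1)T+\sum_th_t+\max_t(1-h_t)y_t,$$
which can be evaluated in $O(T)$ operations. If $y_{(1)}\le\dots\le y_{(T)}$ are the sorted entries and $y_{(0)}=0$, then
$$\mathrm{OPT}_\Gamma=\Gamma T+\min_{0\le k\le T}(y_{(k)}-k).$$
Thus $\mathrm{OPT}_\Gamma\ge\Gamma T$ exactly when $y_{(k)}\ge k$ for all $k$. Given the sum of the entries, this says that $y$ is a permutation of $(1,\dots,T)$. The set of such permutations has $T!$ components. ∎

### 4.2. Non-Integer Budgets

The Orthogonal Vectors (OV) problem asks whether two lists of $n$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each list. The OV hypothesis states that no algorithm solves it in time $n^{2-\epsilon}D^{O(1)}$ for any $\epsilon>0$. It follows from the Strong Exponential Time Hypothesis [16].

Consider the turbine with states $\mathsf u,\mathsf v$ and controls $(y,h)\in\{\mathsf u,\mathsf v\}\times\{0,1\}$. This control leads to state $y$ and produces heat $h$. Number the eight state-control pairs $z=1,\dots,8$, and give pair $z$ power output $8-z$ and cost $64-z^2$. Call a step *exposed* if $h=0$ and *covered* if $h=1$.

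**Lemma 4.** Let $0<\varphi<1$ and $M>0$. For each step $t$, let prices $\rho_t(1),\dots,\rho_t(8)\in[0,M]$ and a pair $(\alpha_t,\lambda_t)$ with $0\le\lambda_t\le\varphi\alpha_t$ be given. In $O(T)$ time, one can build an instance satisfying Assumption 1 in which:

- using pair $z$ at step $t$ has base cost $64+\rho_t(z)/M$;
- the heat coordinate of an exposed step $t$ has $(a,\gamma(\varphi))=(\alpha_t,\lambda_t)/M$;
- every other coordinate has $(a,\gamma(\varphi))=(0,0)$.

*Proof.* Take $\Delta=0$. For power, take forecast $8$ and $d_i=0$, so that pair $z$ buys $z$ units. Let the tariff interpolate the values $z^2+\rho_t(z)/M$ linearly, extended affinely at both ends. Its first differences are positive and its second differences are at least $2-2=0$.

For heat, take forecast $0$ and $d_i=1$. Let the tariff vanish on $(-\infty,0]$, interpolate $(0,0)$, $(\varphi,\lambda_t/M)$ and $(1,\alpha_t/M)$ linearly, and continue affinely. It is convex and non-decreasing because $0\le\lambda_t\le\varphi\alpha_t$. ∎

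**Theorem 5.** Fix a rational non-integer $\mu>1$ and $\epsilon>0$. Under the OV hypothesis, (RSPP) for this turbine cannot be solved in time $O(T^{2-\epsilon})$.

*Proof.* Write $\mu=\Gamma+\varphi$. An OV instance containing a zero vector is trivial. Otherwise, adding all-ones vectors does not change the answer. We may thus take the lists to be $u_0,\dots,u_n$ and $v_0,\dots,v_n$, where $u_0,u_n,v_0,v_n$ are all-ones. Set
$$B=\lceil nD/\varphi\rceil,\qquad Q=(2\Gamma-1)B+D(2n-1),\qquad M=Q+D+1.$$

Apply Lemma 4 with $T=\Gamma+2nD$. In the first $\Gamma$ steps, covering has price $M$ and exposure is free. One of these steps has $(\alpha,\lambda)=(B,0)$, and the others have $(2B,0)$.

Then come blocks $k=1,\dots,D$, each consisting of $n$ $u$-steps and $n$ $v$-steps. Exposure is again free, and the price of covering depends on the current state:

| Step in block $k$ | $(\alpha,\lambda)$ | Covering in state $\mathsf u$ | Covering in state $\mathsf v$ |
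|---|---|---|---|
| $u$-step $i=1,\dots,n$ | $(B+Di,\ 0)$ | $1+u_{i-1}[k]-u_i[k]$ | $1$ |
| $v$-step $j=1,\dots,n$ | $(Dj/\varphi,\ Dj)$ | $1$ | $1+v_{j-1}[k]-v_j[k]$ |

As an exception, a control that changes the state has price $M$ at every step of a block other than its last.

We measure a schedule by its scaled cost $M(R_\mu(\pi)-64T)$. Consider a schedule that never pays the price $M$. It exposes the first $\Gamma$ steps and keeps one state during each block. Let $i^*$ be the largest index of an exposed $u$-step in any block, or $0$ if there is none. Define $j^*$ likewise for $v$-steps.

We have $Dj/\varphi\le B\le B+Di\le2B$. Hence the $\Gamma$ largest exposed values of $\alpha$ sum to $(2\Gamma-1)B+Di^*$, and they can be chosen outside the $v$-steps. The largest exposed value of $\lambda$ is $Dj^*$. It is attained at a $v$-step if $j^*>0$, and at any unused coordinate otherwise. So the scaled maximum in (1) equals
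$$(2\Gamma-1)B+Di^*+Dj^*. \tag{7}$$

In block $k$, all $u$-steps after $i^*$ and all $v$-steps after $j^*$ are covered. Their prices telescope to
$$2n-i^*-j^*-1+\begin{cases}u_{i^*}[k]&\text{in state }\mathsf u,\\ v_{j^*}[k]&\text{in state }\mathsf v.\end{cases} \tag{8}$$
All prices are nonnegative. Summing (8) over the blocks and adding (7), the scaled cost is at least
$$Q+\sum_k\min\{u_{i^*}[k],v_{j^*}[k]\}=Q+\langle u_{i^*},v_{j^*}\rangle .$$
For each pair $(i^*,j^*)$, this value is attained by covering exactly those steps and choosing the cheaper state in each block. It is below $M$, so schedules that pay $M$ are not optimal.

The scaled optimum is therefore $Q+\min_{i,j}\langle u_i,v_j\rangle$, which equals $Q$ exactly when an orthogonal pair exists. The instance has horizon $O(nD)$ and rational data of $O(\log T)$ bits. An $O(T^{2-\epsilon})$ algorithm would thus refute the OV hypothesis. ∎

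## 5. Conclusion

For a fixed turbine, we reduced the quadratic bound of [2] to $O(T\log T)$, extended it to every integer budget, and showed that this order is optimal for algebraic computation trees. Non-integer budgets also admit an exact polynomial algorithm, but conditionally need essentially quadratic time. When the tariffs are not affine, there is thus a computational reason to choose an integer budget.

The results are asymptotic, and we have not tested them numerically. They improve on $O(m^2)$ only when the horizon is long enough relative to the width. In the case study of [2], $\kappa$ is in the thousands, and we claim no practical speed-up at that size. It remains open whether $O(m\kappa^2\operatorname{polylog}m)$ time is achievable for all integer budgets.
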